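# The Worst-Case Number of Trials for Generalizing with Known Mechanisms of Independent Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cinelli and Pearl showed that knowledge of a mechanism can allow two randomized trials to identify both a transported effect and the probabilities of causation of a binary outcome. We determine how far this extends to outcomes with $K\ge 3$ levels. We consider every known structural equation driven by finitely many independent, finite-valued, unobserved factors, each of whose distributions is either shared across populations or varies freely. The data are exact outcome distributions, and identification is understood generically. We show that: (i) if any number of two-arm trials identifies the effect in an untreated target population, then $K2^{K-1}-2K+3$ trials do; (ii) if any number identifies the probabilities of causation in a trial population, then $(K-1)4^{K-1}-4K+7$ trials do; and (iii) for every $K\ge3$, explicit mechanisms require exactly these numbers. For a three-level outcome, the worst cases are therefore 9 and 27 trials, however many factors the mechanism contains.

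## 1 Introduction

When populations differ in unobserved causes of an outcome, a non-parametric selection diagram typically forbids generalization (Pearl and Bareinboim, 2014). Building on Huitfeldt et al. (2018), Cinelli and Pearl (2021) showed that independent causal factors, together with a known functional form, can remove this obstacle. In their examples, such knowledge implies $Y_1\perp\!\!\!\perp S\mid Y_0$, where $Y_x$ denotes a potential outcome and $S$ the population. For a binary outcome, two trials then identify the transported effect as well as the *probabilities of causation* (Tian and Pearl, 2000). Wu and Mao (2025) proved that $K$ trials suffice for a $K$-level outcome, under the same independence and a rank condition; see also Jiang et al. (2016). However, Shahn and Madigan (2025) argue that this independence seldom holds exactly in sufficient-cause models, and it is only one of the routes by which a mechanism can deliver identification.

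In this paper we keep the structural assumptions of Cinelli and Pearl, drop the counterfactual independence, and ask how many trials a mechanism can require. General results on repeated experiments answer such questions in terms of the number $\ell$ of shared parameters. For differential equation models, Sontag (2002) obtains $2\ell+1$ experiments. Ovchinnikov et al. (2022) obtain $\ell+1$, and compute the number needed by a given model to within one. In our setting $\ell$ can be arbitrarily large, so these bounds give no uniform limit.

We show that a limit exists, and that it depends on the number of outcome levels alone. For generic identification with finite-valued factors and $K\ge3$, we provide: (i) upper bounds for transport and for probabilities of causation, valid for every mechanism in which some number of trials suffices; (ii) mechanisms that attain both bounds exactly; and (iii) an example in which, with high probability, exponentially many randomly chosen trials leave nearly vacuous bounds on the target risk. Thus the guarantee of $K$ trials does not extend to general mechanisms, and we determine the number that replaces it.

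## 2 Motivating example

### A trial with two causes of death

A population is exposed to a fast infection ($H_1=1$) and, independently, to a slow one ($H_2=1$). Both are fatal, and a person with both dies of the first. A vaccine neutralizes the fast infection in responders. Response is independent of infection, and the share $b$ of responders is the same everywhere. The prevalences $h_1,h_2$ of the infections differ across regions. The outcome is survival ($Y=0$), death from the fast infection ($Y=1$), or death from the slow one ($Y=2$).

A trial reports the distribution $(72\%,20\%,8\%)$ among controls and $(81\%,10\%,9\%)$ among the vaccinated. Hence $h_1=0.2$, $h_2=0.1$ and $b=1/2$. An unvaccinated target region reports $(30\%,50\%,20\%)$, so its prevalences are $0.5$ and $0.4$. The mechanism then predicts $(45\%,25\%,30\%)$ under vaccination.

Here transport succeeds although the probabilities of causation are not invariant. The probability $P(Y_1=2\mid Y_0=1)=bh_2$ equals 5% in the source and 20% in the target. Carrying over the source's transition probabilities would predict a survival of 52.5% instead of 45%.

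### Less knowledge, more trials

Now suppose that the risk of death under vaccination depends on $(H_1,H_2)$ in an unknown but shared way, and that only this overall risk is recorded in the treated arm. There are four unknown risks, and four trials determine them.

Suppose further that people differ, in unknown but shared proportions, in which infection kills first, which infections they resist, and what happens to them otherwise. The prevalences can no longer be read off the control arm. Each trial supplies a point
$$\big(P(Y_0=1),\ P(Y_0=2),\ P(Y_1\ne0)\big)=c_0+c_1h_1+c_2h_2+c_{12}h_1h_2,$$
in which both the four shared vectors $c$ and the prevalences are unknown. Generically, these points lie on a saddle-shaped quadric, a hyperbolic paraboloid. Eight general points lie on a pencil of quadrics, up to three of which are paraboloids. A ninth point singles one out.

We shall see that exactly nine trials are needed here. We shall also see that no mechanism with a three-level outcome needs ten: if nine trials do not identify the transported effect, no number does.

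## 3 How many trials can a mechanism require?

### The structural model

Let $X\in\{0,1\}$ be randomized, and let $Y\in\{0,\dots,d\}$, where $d=K-1\ge2$. A *mechanism* is a known structural equation
$$Y=f(X,H_1,\dots,H_k,B_1,\dots,B_l).\tag{1}$$
The factors are unobserved and mutually independent. They have known finite ranges and unknown, strictly positive distributions. A selection node points to each $H_i$, whose distribution varies freely across populations. The distributions of the $B_j$ are shared.

Collect the free probabilities of the $B_j$ in $\theta\in\Theta$, and those of the $H_i$ in $h\in\mathcal H$. Both parameter sets are products of open simplices. A trial in a population with parameter $h$ reveals
$$\Phi_\theta(h)=\big(p_\theta(h),q_\theta(h)\big)\in\mathbb R^{2d},$$
where $p_y=P(Y_0=y)$ and $q_y=P(Y_1=y)$ for $y=1,\dots,d$. We write $p_0,q_0$ for the remaining probabilities. The map $\Phi_\theta$ is *multi-affine*, that is, a polynomial of degree at most one in each coordinate of $h$.

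We study two problems with $m$ trials.

- **Transport.** An *instance* is a tuple $(\theta,h^1,\dots,h^m,h^*)$. The data are $\Phi_\theta(h^1),\dots,\Phi_\theta(h^m)$ and the target baseline $p_\theta(h^*)$. The query is $q_\theta(h^*)$.
- **Probabilities of causation.** An instance is a tuple $(\theta,h^1,\dots,h^m)$, and the data are the $m$ trials. The query is the joint distribution of $(Y_0,Y_1)$ in the first trial population.

A *rival* of an instance is any instance of the same mechanism with the same data. An instance is *ambiguous* if some rival gives a different value of the query. We say that $m$ trials *identify* the query if the ambiguous instances have Lebesgue measure zero. This is generic identification, as in Allman et al. (2009). An exceptional set is needed even for the two-trial formula of Cinelli and Pearl, which fails when the two baselines coincide.

### A limit that holds for every mechanism

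Define
$$N(s)=(s+1)2^s-2s+1.\tag{2}$$

**THEOREM 1.** *Consider any mechanism (1) with $K\ge3$ outcome levels.*

*(a) If some number of trials identifies the transported distribution, then $N(K-1)=K2^{K-1}-2K+3$ trials do.*

*(b) If some number of trials identifies the joint distribution of $(Y_0,Y_1)$, then $N(2K-3)=(K-1)4^{K-1}-4K+7$ trials do.*

*Proof.* See Appendix A.2. $\square$

The number of factors drops out for the following reason. As $h$ varies, the possible trial results sweep out a surface of some dimension $s$. We can freeze all but $s$ coordinates of $h$ and still sweep out an $s$-dimensional piece of that surface. The frozen map is again multi-affine. Any $s+1$ of its coordinates are described by $(s+1)2^s$ coefficients, of which $2s$ only shift and rescale the arguments. Each trial removes at least one of the remaining degrees of freedom, and one more trial chooses among the finitely many surfaces left. Transport forces $s\le K-1$, and trials can detect a constraint only when $s\le2K-3$.

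| Outcome levels $K$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| Under $Y_1\perp\!\!\!\perp S\mid Y_0$ and full rank (Wu and Mao, 2025) | 3 | 4 | 5 | 6 | 7 |
| Worst case for transport | 9 | 27 | 73 | 183 | 437 |
| Worst case for probabilities of causation | 27 | 183 | 1,011 | 5,103 | 24,555 |

Table 1: Numbers of trials. The worst cases are taken over mechanisms for which some number of trials suffices. Section 4 shows that they are attained.

The proof uses only that the model is polynomial in $\theta$ and multi-affine in $h$. It therefore also covers factors connected by any directed acyclic graph, provided each conditional probability table is either shared or varies freely.

Free variation, on the other hand, is essential. Suppose that binary factors $H_1,\dots,H_n$ are constrained to have a common prevalence, that $Y_0=H_1$, and that $Y_1$ is read from a shared random table indexed by $H$. The treated risk then ranges over an open set of polynomials of degree at most $n$ in the baseline risk, and transport takes $n+1$ trials.

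## 4 Mechanisms that attain the limits

### Competing causes of death

We now extend the last model of Section 2. Let $H=(H_1,\dots,H_d)$ be binary hazards with prevalences $h_1,\dots,h_d$. There are two shared factors.

- The factor $B_0=(L,c)$ ranges over all pairs of an ordered list $L$ of distinct hazards, possibly empty, and a default outcome $c\in\{0,\dots,d\}$. Such random priority lists are familiar from random utility theory (Block and Marschak, 1960).
- The factor $B_1$ ranges over all tables $\{0,1\}^d\to\{0,1\}$.

The potential outcomes are
$$Y_0=\begin{cases}\text{the first }i\text{ in }L\text{ with }H_i=1,&\text{if there is one},\\ c,&\text{otherwise},\end{cases}\qquad Y_1=B_1(H).\tag{3}$$
The treated outcome records death without its cause. One could instead label each treated death by a further shared factor, so that all $K$ levels occur in both arms. This changes nothing, since one trial reveals the distribution of the label.

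**THEOREM 2.** *Consider mechanism (3) with $K\ge3$, and let $N=N(K-1)$.*

*(a) $N$ trials identify the transported distribution.*

*(b) With $N-1$ trials, a nonempty open set of instances is ambiguous.*

*(c) With at most $N-2$ trials, for almost every instance, the values of $P^*(Y_1=1)$ compatible with the data contain an open interval.*

*Proof.* See Appendix A.4. $\square$

Counting parameters suggests part (c), but it gives neither (a) nor (b). For (a), the surface learned from the trials may have several sheets above the target baseline, and we must show that all rivals select the same one. For (b), there are as many equations as degrees of freedom, and we must produce two solutions that are both valid probability models.

### Bounds with fewer trials

For a binary outcome, Cinelli and Pearl show that one trial can already give narrow bounds. One might hope that the bounds likewise become narrow long before $N$ trials are available. The next result shows that, for randomly located populations, they can remain nearly vacuous for a number of trials exponential in $K$.

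**PROPOSITION 1.** *In mechanism (3), fix $\theta$ and $0<\varepsilon<1/2$. Draw $h^1,\dots,h^m,h^*$ independently and uniformly from $(0,1)^d$. With probability at least*
$$1-\frac{m(m+1)}{\varepsilon}\left(\frac89\right)^{d},$$
*the following holds: if all $m$ observed treated risks lie in $(\varepsilon,1-\varepsilon)$, then every value of $P^*(Y_1=1)$ in $(\varepsilon,1-\varepsilon)$ is compatible with the data.*

*Proof.* See Appendix A.4. $\square$

### Probabilities of causation

Our second mechanism is more artificial. It hides a single response probability in the highest-order interaction among the hazards.

Let $s=2K-3$, and let $H=(H_1,\dots,H_s)$ be binary. Consider tables that assign to each $a\in\{0,1\}^s$ a pair $(U(a),W(a))\in\{0,\dots,d\}^2$ with at least one zero entry. Call a table *balanced* if $W(a)=1$ holds for as many $a$ of even parity as of odd parity. One shared factor ranges over all balanced tables. A second shared factor $B$ is binary, with $P(B=1)=\lambda$. Set
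$$Y_0=U(H),\qquad Y_1=\max\{W(H),B\}.\tag{4}$$
Since $Y_0=1$ forces $W(H)=0$, the parameter $\lambda$ equals the counterfactual transition probability $P(Y_1=1\mid Y_0=1)$.

**THEOREM 3.** *Consider mechanism (4) with $K\ge3$, and let $N=N(2K-3)$.*

*(a) $N$ trials identify the joint distribution of $(Y_0,Y_1)$.*

*(b) With $N-1$ trials, a nonempty open set of instances is ambiguous.*

*(c) With at most $N-2$ trials, for almost every instance, the values of $P(Y_1=1\mid Y_0=1)$ compatible with the data contain an open interval.*

*Proof.* See Appendix A.5. $\square$

## 5 Conclusions

Within the class of mechanisms studied here, the worst-case number of trials is fixed by the number of outcome levels. This gives the search for new identification results a stopping point. If a three-level outcome cannot be transported from nine trials, generic point identification requires new assumptions or new measurements. Further trials may still tighten bounds or reduce sampling error.

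The results also show how much is gained from invariant probabilities of causation. With that invariance and a rank condition, $K$ trials suffice. Without it, a mechanism may still identify the same quantities, but only from exponentially many trials.

Our extremal mechanisms have many response types, and their thresholds need not be typical of applications. We have not studied finite samples, nor the computational cost of finding the threshold of a given mechanism.

## A Appendix

### A.1 Conventions

Let $\mathcal M_s$ be the space of multi-affine maps $\mathbb R^s\to\mathbb R^{s+1}$. It has dimension $(s+1)2^s$. Put $D(s)=N(s)-1$ and $Q=(0,1)^s$. Note that $N$ is increasing on $s\ge0$.

The *rank* of a polynomial map is the largest rank of its Jacobian. It is attained almost everywhere, and it equals the dimension of the Zariski closure of the image. A map of rank $r$ into $\mathbb C^{r+1}$ therefore has an *equation*: an irreducible polynomial, unique up to scale, that vanishes on the image and divides every polynomial that does. For a real map, we take the equation to be real. For a set $I$ of coordinates, $\Phi_I$ denotes the corresponding part of $\Phi$.

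We use the following standard facts (Shafarevich, 2013; Bochnak et al., 1998).

- Polynomial images of complex constructible sets are constructible, and the theorem on the dimension of fibers applies to them.
- A generically injective polynomial map over $\mathbb C$ is birational onto the closure of its image.
- A rational function on $\mathbb C^s$ that is regular outside a set of codimension two is a polynomial.
- Among polynomials of degree at most $n$, those that are irreducible of degree exactly $n$ form a Zariski open set.
- Projections of semialgebraic sets are semialgebraic. In particular, the set of ambiguous instances is measurable.

### A.2 Proof of Theorem 1

The first lemma combines the freezing argument of Section 3 with a dimension count of the kind used by Heintz and Schnorr (1980) and Sontag (2002).

**LEMMA 1.** *Let $\Phi:\mathbb R^n\to\mathbb R^{r+1}$ be polynomial, and let $m\ge N(r)$. For almost every $(h^1,\dots,h^m)$, the following holds. If $\Gamma$ is a multi-affine map of rank $r$, in any number of variables, whose image contains $\Phi(h^1),\dots,\Phi(h^m)$, then the equation $F$ of $\Gamma$ satisfies $F\circ\Phi\equiv0$.*

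*Proof.* Choose a point at which some $r\times r$ minor of the Jacobian of $\Gamma$ is nonzero, and freeze the variables not involved in that minor. We obtain an element of $\mathcal M_r$ of rank $r$. Its image lies in that of $\Gamma$, so it has the same equation.

Fix a degree $\delta$. Consider the constructible set of pairs $(\Psi,[F])$, where $\Psi:\mathbb C^r\to\mathbb C^{r+1}$ is multi-affine of rank $r$, and $[F]$ is its equation up to scale and has degree $\delta$. Since $\Psi$ determines $[F]$, this set has dimension at most $(r+1)2^r$.

The maps $\alpha(u)=(a_i+b_iu_i)_i$ with all $b_i\ne0$ form a group of dimension $2r$, and $\Psi\circ\alpha$ has the same equation as $\Psi$. The stabilizer of $\Psi$ is finite. Indeed, take two points that differ in every coordinate and lie in finite fibers of $\Psi$. An element of the stabilizer keeps each point within its fiber, and it is determined by their images. Hence the equations of degree $\delta$ form a constructible set of dimension at most $(r+1)2^r-2r=D(r)$.

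For each such equation with $F\circ\Phi\not\equiv0$, the tuples satisfying $F(\Phi(h^i))=0$ for all $i$ form a set of dimension at most $m(n-1)$. Their union over $F$ has dimension at most $D(r)+m(n-1)<mn$, so its real points have measure zero. A countable union over $\delta$ completes the proof. $\square$

The next lemma shows that a rival which survives enough trials also survives any number of suitably located further trials.

**LEMMA 2.** *Let $s$ be the largest rank of $\Phi_\theta$ over $\theta\in\Theta$, and let $m\ge N(\min\{s,2d-1\})$. For almost every $(\theta,h^1,\dots,h^m)$, the following holds. Whenever $\theta'\in\Theta$ and $\Phi_{\theta'}(\mathcal H)$ contains all the $\Phi_\theta(h^i)$, there is a nonempty open set $O\subset\mathcal H$ with $\Phi_\theta(O)\subset\Phi_{\theta'}(\mathcal H)$.*

*Proof.* Some $s\times s$ minor of the Jacobian is a nonzero polynomial in $(\theta,h)$. Let $I$ be its set of rows. For almost every $\theta$, the map $\Phi=\Phi_\theta$ has $\Phi_I$ of rank $s$. Fix such a $\theta$.

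For $j\notin I$, let $F_j$ be the equation of $\Phi_{I\cup\{j\}}$. It involves $z_j$, because the coordinates of $\Phi_I$ are algebraically independent. Thus $\partial F_j/\partial z_j$ is nonzero and of lower degree than $F_j$, so it does not vanish identically on the image of $\Phi$.

Discarding a null set of tuples, we may assume that $\Phi_I$ is a submersion at $h^1$, and that every $\partial F_j/\partial z_j$ is nonzero at $z^1=\Phi(h^1)$. We may also assume that the conclusion of Lemma 1 holds for every set of $r+1$ coordinates with $r\le\min\{s,2d-1\}$.

Let $\Gamma=\Phi_{\theta'}$. Suppose that $\Gamma_I$ had rank $r<s$. Then $\Gamma$ would have rank $r$ on some $r+1$ coordinates in $I$. Lemma 1 would give an algebraic relation among those coordinates of $\Phi$, which is impossible. So $\Gamma_I$ has rank $s$. By maximality of $s$, each $\Gamma_{I\cup\{j\}}$ also has rank $s$, and Lemma 1 shows that its equation is $F_j$. Both images therefore lie in
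$$Z=\{z\in\mathbb R^{2d}:F_j(z)=0\text{ for all }j\notin I\}.$$

By the implicit function theorem, $Z$ is a graph over the coordinates $I$ in some open neighborhood $\Omega$ of $z^1$. Since $\Phi_I$ is a submersion at $h^1$, we can shrink $\Omega$ so that $Z\cap\Omega\subset\Phi(\mathcal H)$. The open set $\Gamma^{-1}(\Omega)\cap\mathcal H$ is nonempty, so it contains a point at which $\Gamma_I$ is a submersion. Hence $\Gamma(\mathcal H)$ contains a nonempty relatively open subset of $Z\cap\Omega$. Let $O$ be the preimage of this subset under $\Phi$ in $\mathcal H$. $\square$

*Proof of Theorem 1.* Adding trials cannot destroy identification. Conversely, let $m\ge N(\min\{s,2d-1\})$, and suppose that the ambiguous instances with $m$ trials have positive measure. For almost every one of them, choose a rival with a different value of the query, and take $O$ from Lemma 2. The rival can match any additional trials located in $O$, without changing either value of the query. By Fubini's theorem, the ambiguous instances have positive measure for every larger number of trials as well.

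Thus, if any number of trials identifies the query, then $N(\min\{s,2d-1\})$ trials do. Since $2d-1=2K-3$, this proves (b).

For (a), it remains to show that transport is impossible when $s>d$. For almost every $(\theta,h^*)$, the maps $\Phi_\theta$ and $p_\theta$ have locally constant ranks near $h^*$, equal to $s$ and at most $d$, respectively. The level set of $p_\theta$ through $h^*$ is then locally a manifold. Its tangent space is strictly larger than the kernel of the Jacobian of $\Phi_\theta$, so $q_\theta$ is not constant on it. Moving $h^*$ alone produces a rival with a different answer, whatever the number of trials. $\square$

### A.3 The geometry of multi-affine surfaces

Throughout this section, $s\ge2$. For $\Gamma,\Psi\in\mathcal M_s$, define the polynomial
$$v_\Psi=\det(\partial_1\Gamma,\dots,\partial_s\Gamma,\Psi),$$
and let $\mathcal T_\Gamma=\{v_\Psi:\Psi\in\mathcal M_s\}$. Up to scale, $v_\Psi(u)$ measures how fast the surface moves in its normal direction at $\Gamma(u)$ when $\Gamma$ is perturbed by $\Psi$.

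**LEMMA 3.** *Almost every $\Gamma\in\mathcal M_s$ has rank $s$ and the following properties.*

*(a) For almost every $u\in\mathbb R^s$, the equality $\Gamma(u')=\Gamma(u)$ implies $u'=u$.*

*(b) If $\Psi\in\mathcal M_s$ has rank $s$ and the same equation as $\Gamma$, then $\Psi=\Gamma\circ\alpha$, where $\alpha_i(u)=a_i+b_iu_{\sigma(i)}$ for a permutation $\sigma$ and real numbers $a_i$ and $b_i\ne0$.*

*(c) We have $v_\Psi\equiv0$ if and only if $\Psi=\sum_j(a_j+b_ju_j)\partial_j\Gamma$ for some constants $a_j,b_j$. Consequently, $\dim\mathcal T_\Gamma=D(s)$.*

*Proof.* Each of the following conditions holds outside a proper algebraic subset of the complexification of $\mathcal M_s$.

1. *The map $\Gamma$ is generically injective on $\mathbb C^s$.* For $u\ne u'$, the equality $\Gamma(u)=\Gamma(u')$ imposes $s+1$ independent linear conditions on $\Gamma$. Such triples $(\Gamma,u,u')$ form a set of dimension $\dim\mathcal M_s+s-1$, which cannot dominate the pairs $(\Gamma,u)$.
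2. *The components of $\widetilde\Gamma$, obtained by homogenizing $\Gamma$ in each variable separately, have no common zero on $(\mathbb P^1)^s$.* Vanishing at a given point imposes $s+1$ independent conditions, and the point has $s$ degrees of freedom.
3. *The Jacobian has rank $s$ outside a set of codimension at least two in $\mathbb C^s$.* At a given point, the Jacobian ranges linearly over all $(s+1)\times s$ matrices, and those of deficient rank have codimension two.
4. *For each $j$, the vectors $\partial_j\Gamma$ and $\partial_i\partial_j\Gamma$, $i\ne j$, are independent at a generic point.* At the origin they are $s$ different coefficient vectors of $\Gamma$.

Condition 1 gives (a).

For (b), condition 1 makes $\alpha=\Gamma^{-1}\circ\Psi$ a dominant rational map with $\Gamma\circ\alpha=\Psi$. Restrict it to a generic line in direction $j$, with $u_j=t_1/t_0$. On this line write $\alpha_i=\varphi_i/\chi_i$, where $\varphi_i,\chi_i$ are coprime forms of the same degree in $(t_0,t_1)$. Write also $\Psi=\psi_0+\psi_1u_j$. Then
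$$t_0\,\widetilde\Gamma\big((\chi_i,\varphi_i)_i\big)=\Big(\prod_i\chi_i\Big)(\psi_0t_0+\psi_1t_1).$$
By condition 2, the components of $\widetilde\Gamma((\chi_i,\varphi_i)_i)$ have no common factor. Hence $\prod_i\chi_i$ divides $t_0$. So at most one $\alpha_i$ depends on $u_j$, and it is affine in $u_j$.

Since $\alpha$ is dominant, each of its $s$ components depends on at least one of the $s$ variables. Each therefore depends on exactly one, which gives the stated form. The coefficients are real, because $\alpha$ is the only dominant rational solution of $\Gamma\circ\alpha=\Psi$ and its complex conjugate is also one.

For (c), the displayed maps are multi-affine and have $v_\Psi\equiv0$. Conversely, suppose $v_\Psi\equiv0$. Wherever the Jacobian has rank $s$, we can write $\Psi=\sum_jw_j\partial_j\Gamma$ uniquely, and the $w_j$ are regular there by Cramer's rule. By condition 3, they are polynomials. Dividing by $u_1$ gives
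$$\frac{\Psi}{u_1}=\frac{w_1}{u_1}\,\partial_1\Gamma+\sum_{j\ge2}w_j\,\frac{\partial_j\Gamma}{u_1}.$$
Let $u_1\to\infty$, with the other variables fixed at generic values. The left side stays bounded. The vectors on the right converge to $\partial_1\Gamma$ and $\partial_1\partial_j\Gamma$, which are independent by condition 4. So $w_1/u_1,w_2,\dots,w_s$ stay bounded. Thus $w_1$ is affine in $u_1$, and the other $w_j$ do not depend on $u_1$. Repeating this for each variable gives $w_j=a_j+b_ju_j$. The kernel of $\Psi\mapsto v_\Psi$ therefore has dimension $2s$. $\square$

Call points $u^1,\dots,u^n$ *free* for $\Gamma$ if the evaluations at these points are linearly independent functionals on $\mathcal T_\Gamma$. In that case the map
$$(\Gamma,u^1,\dots,u^n)\longmapsto\big(\Gamma(u^1),\dots,\Gamma(u^n)\big)\tag{5}$$
is a submersion at the given point. To see this, prescribe velocities $z^1,\dots,z^n$ for the images. Choose $\Psi$ with $v_\Psi(u^i)=\det(\partial_1\Gamma(u^i),\dots,\partial_s\Gamma(u^i),z^i)$ for all $i$. The Jacobian at $u^i$ has rank $s$, since otherwise evaluation there would be zero. So $z^i-\Psi(u^i)$ lies in its range, and can be supplied by moving $u^i$.

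The next lemma is responsible for the last trial in Theorems 2 and 3. It produces two different surfaces through $D(s)$ free points.

**LEMMA 4.** *Let $\Phi^\circ(u)=A(u_1,\dots,u_s,u_1\cdots u_s)$, with $A$ an invertible affine map, and let $F$ be its equation. Let $\mathcal U\subset\mathcal M_s$ be open, and suppose that $\Gamma_0(Q)$ meets $\Phi^\circ(Q)$ for some $\Gamma_0\in\mathcal U$. Then, for almost every $\Gamma$ in some nonempty open subset of $\mathcal U$, we have $F\circ\Gamma\not\equiv0$, and there are $D(s)$ points $u^i\in Q$ that are free for $\Gamma$ and satisfy $\Gamma(u^i)\in\Phi^\circ(Q)$.*

*Proof.* Composing with $A^{-1}$, we may take $F(z)=z_{s+1}-z_1\cdots z_s$. Then $\Phi^\circ(Q)$ consists of the zeros of $F$ with $(z_1,\dots,z_s)\in Q$.

Let $u^0\in Q$ satisfy $\Gamma_0(u^0)\in\Phi^\circ(Q)$. By adding a small multiple of $u_1-u_1^0$ to the last coordinate of $\Gamma_0$, we may assume $\partial_1(F\circ\Gamma_0)(u^0)\ne0$. For all $\Gamma$ near $\Gamma_0$, the implicit function theorem then gives a nonempty smooth hypersurface $\Sigma\subset Q$ with $\Gamma(\Sigma)\subset\Phi^\circ(Q)$.

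The polynomial $G=F\circ\Gamma$ has total degree at most $s^2$. For almost every $\Gamma$, it is irreducible over $\mathbb C$ of degree exactly $s^2$. By Zariski openness, one example suffices to prove this. Take $\Gamma_1=\dots=\Gamma_s=u_1\cdots u_s$ and $\Gamma_{s+1}=1+u_1$. Then
$$G=1+u_1-(u_1\cdots u_s)^s.$$
As a polynomial in $u_2$, this is primitive and satisfies Eisenstein's criterion at the prime $1+u_1$.

On the other hand, every $v_\Psi$ has total degree less than $s^2$. Its columns have degrees at most $s-1,\dots,s-1,s$, which sum to $s^2$. The degree $s-1$ parts of the first two columns are both multiples of the coefficient vector of $u_1\cdots u_s$ in $\Gamma$. So the part of degree $s^2$ vanishes.

Suppose that $v\in\mathcal T_\Gamma$ vanishes on $\Sigma$. The common zeros of $v$ and $G$ then have dimension $s-1$, so the irreducible polynomial $G$ divides $v$. Comparing degrees gives $v=0$. Hence the evaluations at points of $\Sigma$ span the dual of $\mathcal T_\Gamma$. By Lemma 3(c), some $D(s)$ of these points are free. $\square$

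### A.4 Proofs of Theorem 2 and Proposition 1

Here $s=d$ and $\mathcal H=Q$. We drop the coordinates $q_2,\dots,q_d$, which vanish, so that $\Phi_\theta=(p,q_1)\in\mathcal M_d$. We first record two properties of mechanism (3).

**The maps $\Phi_\theta$ fill an open set.** Two values $(L,c)$ and $(L,0)$ of $B_0$ give baseline maps that differ by $e_c\prod_{i\in L}(1-h_i)$, where $e_c$ is the $c$-th unit vector. These differences span all multi-affine maps $\mathbb R^d\to\mathbb R^d$. Likewise, the differences between the tables $B_1$ span all multi-affine functions. Thus $\theta\mapsto\Phi_\theta$ is the restriction of a surjective affine map. Its image $\mathcal U$ is open, and Lemma 3 applies to $\Phi_\theta$ for almost every $\theta$.

**The causes compete.** Switching on $H_i$ either leaves $Y_0$ unchanged or changes it to $i$. For the list $(i)$ with default $j\ne i$, which has positive probability, it changes $j$ to $i$. Hence, throughout $Q$,
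$$\partial_ip_j<0\quad\text{for all }j\in\{0,\dots,d\}\setminus\{i\},\qquad \partial_ip_i=-\sum_{j\ne i}\partial_ip_j>0.\tag{6}$$
In particular, the Jacobian of $(p_1,\dots,p_d)$ is strictly diagonally dominant by columns, and so it is invertible.

*Proof of Theorem 2(a).* Take a generic instance, and write $\Phi=\Phi_\theta=(p,q_1)$. Let a rival have map $\Gamma$ and populations $g^1,\dots,g^N,g^*$. By Lemma 2, $\Gamma$ has rank $d$ and the same equation as $\Phi$. By Lemma 3(b), $\Gamma=\Phi\circ\alpha$ with $\alpha_i(u)=a_i+b_iu_{\sigma(i)}$. By Lemma 3(a), $\alpha(g^1)=h^1$. So the boxes $Q$ and $\alpha(Q)$ both contain $h^1$.

Consider the derivative of the rival's full baseline vector, indexed by $0,\dots,d$, in direction $\sigma(i)$ at $g^1$. It equals $b_i\,\partial_i(p_0,\dots,p_d)(h^1)$. By (6) applied to the rival, it has exactly one positive entry, in position $\sigma(i)$. By (6) applied to $p$, it would have $d\ge2$ positive entries if $b_i<0$. Therefore $b_i>0$ and $\sigma(i)=i$. It follows that $p$ satisfies (6) on $\alpha(Q)$ as well as on $Q$.

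We now adapt the injectivity argument of Berry et al. (2013) to this union of two boxes. Put $u=h^*\in Q$ and $u'=\alpha(g^*)\in\alpha(Q)$, so that $p(u)=p(u')$. Let $w$ be the coordinatewise median of $u$, $u'$ and $h^1$. Then $w$ lies in both boxes, and every coordinate is monotone along the broken line from $u$ through $w$ to $u'$.

Suppose $u\ne u'$. Reversing the path if necessary, assume that $J=\{i:u_i'>u_i\}$ is nonempty. By (6), the function $\sum_{j\in J}p_j$ has a negative derivative in each direction outside $J$. It has a positive derivative in each direction in $J$, because it equals one minus the sum of the other $p_j$, which include $p_0$. So it strictly increases from $u$ to $u'$, contradicting $p(u)=p(u')$. Hence $u=u'$, and $\Gamma(g^*)=\Phi(h^*)$. $\square$

*Proof of Theorem 2(b).* Let
$$\Phi^\circ(h)=(h_1/d,\dots,h_d/d,\ h_1\cdots h_d).$$
This map arises from a point $\theta^\circ$ in the closure of $\Theta$. At that point, $B_0$ is uniform over the one-element lists with default $0$, and $B_1$ is the conjunction of its arguments.

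Choose a strictly positive distribution of $B_0$ close to this one, so that $x=p(1/2,\dots,1/2)$ lies in $(0,1/d)^d$. Let the entries of $B_1$ be independent, each equal to one with probability $\prod_i(d\,x_i)$. The resulting $\Gamma_0\in\mathcal U$ satisfies $\Gamma_0(1/2,\dots,1/2)=\Phi^\circ(d\,x)$.

Lemma 4 now provides $\Gamma\in\mathcal U$, free points $u^1,\dots,u^{N-1}\in Q$, and $h^i\in Q$ with $\Gamma(u^i)=\Phi^\circ(h^i)$. Since $F\circ\Gamma\not\equiv0$, we can pick $u^*\in Q$ near $u^1$ such that $F(\Gamma(u^*))\ne0$ and the baseline of $\Gamma(u^*)$ lies in $(0,1/d)^d$. Choose $h^*\in Q$ so that $\Phi^\circ(h^*)$ has that same baseline. The configurations $(\Phi^\circ,(h^i),h^*)$ and $(\Gamma,(u^i),u^*)$ have the same data and different target risks.

The map from configurations to data is a submersion at the second configuration, by (5) and the invertibility of the baseline Jacobian at $u^*$. It therefore has a continuous local right inverse. Every instance close enough to $(\theta^\circ,(h^i),h^*)$ thus has a rival close to $(\Gamma,(u^i),u^*)$, and their target risks still differ. These instances form a nonempty open set. $\square$

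*Proof of Theorem 2(c).* It suffices to consider $N-2$ trials. For almost every $\theta$, the space $\mathcal T_{\Phi_\theta}$ has dimension $N-1$. The determinant of a basis evaluated at $N-1$ points is then a nonzero polynomial in those points. So $h^1,\dots,h^{N-2},h^*$ are almost always free. The submersion (5) is locally an open map. Hence the last coordinate of $\Phi_\theta(h^*)$ can be moved through an interval, while all the data stay fixed and the map stays in $\mathcal U$. $\square$

*Proof of Proposition 1.* Let $\mu_0$ be the distribution of $H$ in the target, and let $\mu_1,\dots,\mu_m$ be its distributions in the trials. Partition $\{0,1\}^d$ into sets $E_0,\dots,E_m$, by assigning each point to a population that gives it the largest probability. The matrix $M_{ij}=\mu_i(E_j)$ is stochastic. For $i\ne j$,
$$\mathbb E\,M_{ij}\le\mathbb E\sum_a\sqrt{\mu_i(a)\mu_j(a)}=\left(\tfrac49+\tfrac49\right)^d.$$
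By Markov's inequality, the off-diagonal entries sum to at most $\varepsilon$ with the stated probability. Assume that they do.

Let $y\in(\varepsilon,1-\varepsilon)^{m+1}$ list the desired target risk and the $m$ observed risks. For $c\in[0,1]^{m+1}$,
$$|(c-Mc)_i|=\Big|\sum_{j\ne i}M_{ij}(c_i-c_j)\Big|\le\varepsilon.$$
So $c\mapsto y+c-Mc$ maps $[0,1]^{m+1}$ into its interior. Brouwer's theorem gives $c\in(0,1)^{m+1}$ with $Mc=y$. Keep the populations and the distribution of $B_0$. Let the entries of $B_1$ be independent, with $P(B_1(a)=1)=c_j$ for $a\in E_j$. This rival has the desired target risk. $\square$

### A.5 Proof of Theorem 3

Here $s=2d-1$, so $\Phi_\theta\in\mathcal M_s$. Let $w_j(h)=P(W(H)=j)$, and put $\psi=(p_1,\dots,p_d,w_1,\dots,w_d)\in\mathcal M_s$. Equation (4) gives
$$q_0=(1-\lambda)w_0,\qquad q_1=w_1+\lambda w_0,\qquad q_j=w_j\quad(j\ge2).\tag{7}$$
For a multi-affine function $g$, write $\tau(g)$ for its coefficient of $h_1\cdots h_s$. Up to sign, this is the sum of its values at the even vertices of the cube minus the sum at the odd vertices. Balance therefore gives $\tau(w_1)=0$. Hence, for every parameter value,
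$$\tau(q_1)=\lambda\,\tau(q_0+q_1).\tag{8}$$

**The maps $\Phi_\theta$ fill an open set.** The following tables are balanced, where all unspecified entries equal $(0,0)$:

- the table with no other entry;
- any table with one other entry, different from $(0,1)$;
- any table with the entry $(0,1)$ at one even and one odd vertex.

Their maps $\psi$ affinely span the hyperplane $\{\tau(w_1)=0\}$. So $\psi$ depends affinely on the distribution of the table, and it ranges over an open subset of this hyperplane. On the hyperplane, $\tau(w_0)=-\sum_{j\ge2}\tau(w_j)$, which is nonzero almost everywhere because $d\ge2$.

Where $\tau(w_0)\ne0$, the map $(\psi,\lambda)\mapsto\Phi$ given by (7) is a diffeomorphism onto an open set $\mathcal U\subset\mathcal M_s$. Its inverse is
$$\lambda=\Lambda(\Phi):=\frac{\tau(q_1)}{\tau(q_0+q_1)},\qquad w_0=\frac{q_0}{1-\lambda},\qquad w_1=q_0+q_1-w_0.$$
In particular, for almost every $\theta$, the map $\Phi_\theta$ lies in $\mathcal U$ and Lemma 3 applies to it.

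**The query is equivalent to $\lambda$.** For $i\ge1$, the event $Y_0=i$ has positive probability and forces $Y_1=B$. Thus $\lambda$ and the two marginals determine the rows $i\ge1$ of the joint distribution. The remaining row follows by subtraction. Conversely, $\lambda=P(Y_1=1\mid Y_0=1)$.

*Proof of (a).* By Lemmas 2 and 3(b), every rival of a generic instance has map $\Gamma=\Phi_\theta\circ\alpha$. Composition with $\alpha$ multiplies all the coefficients $\tau$ by $\prod_ib_i\ne0$. By (8), the rival has the same $\lambda$.

*Proof of (b).* The uniform distribution on balanced tables is invariant under flipping any coordinate of $a$. It therefore gives a constant map $\psi^c$. Let $L$ be an invertible $2d\times2d$ matrix whose last column is the unit vector of the coordinate $w_2$. For small $\eta>0$, put
$$\psi^\circ(h)=\psi^c+\eta\,L(h_1,\dots,h_s,h_1\cdots h_s)^{\top}.$$
This map has $\tau(w_1)=0$ and $\tau(w_0)=-\eta$. It lies near $\psi^c$ in the hyperplane, so it arises from a strictly positive distribution on balanced tables. With $\lambda=1/2$, equation (7) is an invertible affine change of coordinates. We thus obtain a map $\Phi^\circ\in\mathcal U$ of the form required in Lemma 4.

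Apply that lemma with $\Gamma_0=\Phi^\circ$. The set $\{\Lambda=1/2\}$ is null, so we can choose the resulting $\Gamma$ with $\Lambda(\Gamma)\ne1/2$. We obtain $N-1$ free points $u^i\in Q$ and points $h^i\in Q$ with $\Gamma(u^i)=\Phi^\circ(h^i)$. The submersion (5) has a continuous local right inverse. So every instance near the one giving $(\Phi^\circ,(h^i))$ has a rival near $(\Gamma,(u^i))$, and the two have different values of $\lambda$.

*Proof of (c).* It suffices to consider $N-2$ trials. Take $\Phi=\Phi_\theta$ generic. The differential of $\Lambda$ at $\Phi$ is nonzero, since $\Lambda$ is a ratio of two independent linear functionals. It vanishes on the kernel described in Lemma 3(c), because those perturbations rescale all the coefficients $\tau$ by a common factor. It therefore defines a nonzero functional on $\mathcal T_\Phi$, a space of dimension $N-1$.

Point evaluations span the dual of $\mathcal T_\Phi$. So the evaluations at some $N-2$ points complete this functional to a basis. This is the nonvanishing of a polynomial in those points, and hence it holds for almost every $(h^1,\dots,h^{N-2})$. The argument following (5) then shows that
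$$(\Phi,h^1,\dots,h^{N-2})\longmapsto\big(\Phi(h^1),\dots,\Phi(h^{N-2}),\Lambda(\Phi)\big)$$
is a submersion. Thus $\lambda$ can be moved through an interval while all the data stay fixed. $\square$
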